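\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Loewner-Regularized Frequency Response Identification:\\ A Short Proof of the Finite-Sample Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite-sample error bound of Honarpisheh and Sznaier for frequency response estimation with a Loewner nuclear norm penalty. The proof combines one optimality inequality, an entrywise estimate of a Loewner matrix, and the scalar Hoeffding inequality. It keeps the original regularization parameter, confidence level and grid conditions, and it lowers the constant. The original grid conditions involve the estimation error. We show by an example that they cannot be imposed on the true system instead, and we give an alternative condition that depends only on the true system.
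\end{abstract}

\section{Introduction}

Frequency response identification estimates the transfer function of a system from noisy samples on the unit circle. Models of low order are preferred for control design, and the order bounds the rank of the Loewner matrix of the samples \cite{mayo}. The nuclear norm of this matrix is therefore a natural convex penalty.

Finite-sample guarantees are known for atomic norm regularization \cite{shah}, for Hankel nuclear norm regularization \cite{sun}, and for the empirical transfer function estimate \cite{tsiamis}. For Loewner Nuclear Norm Minimization (LNNM), such a guarantee is the main result of Honarpisheh and Sznaier \cite[Theorem~1]{HS}. Their argument, the only one we know of, extends \cite{bhaskar}. It places the error in an enlarged descent set and bounds a minimum gain on that set by a tangent-space decomposition. It also passes the noise through the inverse adjoint of the Loewner operator. This last step calls for graph Laplacians, positive definite kernels and matrix concentration.

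Our starting point is that LNNM is a proximal denoiser applied to the sample mean. The error of such a denoiser is controlled by the noise and any one subgradient at the true signal. This principle is well known: see Oymak and Hassibi \cite[Lemma~4.2]{oymak} and, for nuclear norm penalties, Koltchinskii, Lounici and Tsybakov \cite{KLT}. The bound of \cite{HS} is already larger than the Euclidean norm of the averaged noise, so the noise never has to be transformed.

\emph{Contributions:}
\begin{itemize}
\item We prove \cite[Theorem~1]{HS} with a smaller constant. We use none of the lemmas of \cite{HS} and none of the tools listed above for its proof.
\item We replace the Frobenius norm estimate of \cite{HS} by an inequality adapted to the $\ell_\infty$ error. It follows from splitting the entries of the Loewner matrix into two groups.
\item Separately from the main proof, we show that the bound holds on every grid whose frequency margin is below a threshold determined by the true system, and that this threshold cannot be universal.
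\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} recalls the estimator. Section~\ref{sec:analysis} contains the theorem and its proof. Section~\ref{sec:grid} examines the grid conditions, and Section~\ref{sec:conc} concludes. The three classical inequalities that we quote are stated in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A star denotes the conjugate of a scalar or the conjugate transpose of a matrix, and $\langle X,Y\rangle=\Tr(X^*Y)$. For matrices, $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the spectral, Frobenius and nuclear norms. As in \cite{HS}, a transfer function is a series $G(z)=\sum_{k\ge0}g_kz^k$ with real coefficients, so $G(z^*)=G(z)^*$. The class $\mathcal H_\infty(\rho,K)$ consists of the transfer functions that are analytic and bounded by $K$ on $|z|<\rho$.

\subsection{Loewner Matrices}

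For points $z_1,\dots,z_M$ on the open upper unit semicircle, the Loewner operator is the real-linear map
\[
\LL(w)_{rs}=\frac{w_r^*-w_s}{z_r^*-z_s},\qquad w\in\mathbb C^M.
\]
Its values are Hermitian matrices. Suppose that $w_r=G(z_r)$, where $G(z)=D+zC(I-zA)^{-1}B$ is a minimal realization of a stable system of order $\kappa$. The resolvent identity gives the standard factorization \cite{mayo}
\begin{equation}\label{eq:factor}
\LL(w)_{rs}=C(I-z_r^*A)^{-1}(I-z_sA)^{-1}B.
\end{equation}
In particular, $\operatorname{rank}\LL(w)\le\kappa$.

\section{Identification via Loewner Regularization}\label{sec:problem}

\subsection{Problem Statement}

An unknown system $\bar G$ of order $\kappa$ has samples $\bar w_r=\bar G(z_r)$. We observe $\tilde w_s=\bar w+v_s\in\mathbb C^M$ for $s=1,\dots,N$. The goal is to estimate $\bar w$ in the $\ell_\infty$ norm, with failure probability at most $\delta\in(0,1)$.

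\begin{assumption}\label{as:system}
$\bar G\in\mathcal H_\infty(\rho,K)$ for given $\rho>1$ and $K>0$.
\end{assumption}

\subsection{Identification Algorithm}

The LNNM estimator of \cite{HS} is
\begin{equation}\label{eq:lnnm}
\hat w=\operatorname*{arg\,min}_{w\in\mathcal W}\ \frac{\tau}{M}\norm{\LL(w)}_*+\frac12\sum_{s=1}^N\norm{w-\tilde w_s}_2^2,
\end{equation}
where $\mathcal W$ is the set of $w\in\mathbb C^M$ such that
\[
\begin{bmatrix}Q&\diag(w)/K\\ \diag(w)^*/K&Q^{-1}\end{bmatrix}\succeq0,
\qquad Q_{rs}=\frac1{1-z_rz_s^*/\rho^2}.
\]
This set is closed and convex. By Pick's inequality and a Schur complement, it contains the sample vector of every member of $\mathcal H_\infty(\rho,K)$, and hence $\bar w$. We use nothing else about it.

\section{Sample Complexity Analysis}\label{sec:analysis}

The noise model and the grid are those of \cite{HS}.

\begin{assumption}\label{as:noise}
The entries of $v_1,\dots,v_N$ are independent, have mean zero, and have modulus at most $\bar\eta$ almost surely, where $\bar\eta>0$.
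\end{assumption}

\begin{assumption}\label{as:grid}
For some $0<\delta_m<\pi/2$, the interval $[\delta_m,\pi-\delta_m]$ is partitioned into cells with widths $h_1,\dots,h_M$ and midpoints $\theta_1<\dots<\theta_M$, and $z_r=e^{j\theta_r}$. The extreme widths are $\hmin$ and $\hmax$.
\end{assumption}

We take $\kappa\ge1$ and $M/\delta\ge2$; the latter is automatic for $M\ge2$. Some such convention is implicit in \cite{HS}, whose bound is zero for $\kappa=0$ and tends to zero for $M=1$, $\delta\to1$, at any noise level. Write
\[
u=\hat w-\bar w,\qquad \ell=-\ln\sin\delta_m,\qquad \beta=1+\frac{4K}{\rho-1},\qquad \Lambda=\pi-2\delta_m .
\]

The theorem of \cite{HS} asks that $\hmax$ and $\delta_m$ be small, and refers to the proof of \cite[Lemma~2]{HS} for the meaning of this. We write the conditions out. For a transfer function $G$ analytic on the closed unit disk, let
\[
\varphi(\theta)=|G(e^{j\theta})|^2,\qquad
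f(\theta,\omega)=\left|\frac{G(e^{j\omega})-G(e^{j\theta})}{e^{j\omega}-e^{j\theta}}\right|^2 .
\]
Let $E$ be the mean of $\varphi$ over $[-\pi,\pi]$, let $D_0=\max\varphi$, and let $D_2$ bound $|\varphi''|$. Let $C_1$ and $C_2$ bound the absolute values of the first and second partial derivatives of $f$ on the square $R=[\delta_m,\pi-\delta_m]\times[-\pi+\delta_m,-\delta_m]$.

\begin{definition}\label{def:small}
We say that $\hmax$ and $\delta_m$ are \emph{small enough for $u$} if some $G\in\mathcal H_\infty(\rho,2K)$ with $G(z_r)=u_r$ for all $r$ satisfies
\begin{align}
2D_0\delta_m+\frac{D_2\Lambda\hmax^2}{24}&\le\frac{\pi E}{17},\label{eq:S1}\\
\frac{C_1\Lambda^2\hmax}{2}+\frac{C_2\Lambda^2\hmax^2}{16}&\le\frac{8\beta\ell E}{17}.\label{eq:S2}
\end{align}
\end{definition}

These are the two requirements in the proof of \cite[Lemma~2]{HS}, with the values $\epsilon=1/17$ and $K_G=2K$ chosen in \cite{HS}. The explicit thresholds on $\delta_m$ and $\hmax$ listed there imply them. In \cite[Section~IV-B]{HS}, that lemma is applied to an interpolant of every nonzero vector in a set containing the error. We need the conditions only for the error itself.

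\begin{theorem}[cf.\ {\cite[Theorem~1]{HS}}]\label{thm:main}
Let Assumptions~\ref{as:system}--\ref{as:grid} hold, and choose
\begin{equation}\label{eq:tau}
\tau=(1+\sqrt2)\,\frac{16\bar\eta\sqrt{N\ell\ln(M/\delta)}}{\hmin}.
\end{equation}
There is an event of probability at least $1-\delta$ on which, provided $\hmax$ and $\delta_m$ are small enough for $u$,
\begin{equation}\label{eq:main}
\norm{\hat w-\bar w}_\infty\le14\,\Gamma,\qquad
\Gamma:=16(1+\sqrt2)\sqrt{\kappa\beta}\;\bar\eta\,
\frac{\ell\sqrt{\hmax}}{M\hmin^2}\sqrt{\frac{\ln(M/\delta)}{N}} .
\end{equation}
\end{theorem}

The bound stated in \cite{HS} is
\[
192(1+\sqrt2)^2\sqrt{2\kappa\beta}\;\bar\eta\,
\frac{\ell\sqrt{\hmax}}{\sqrt\pi\,M\hmin^2}\sqrt{\frac{\ln(M/\delta)}{N}}
=12(1+\sqrt2)\sqrt{2/\pi}\;\Gamma>23\,\Gamma,
\]
so it follows from \eqref{eq:main}. The proof has the following steps.
\begin{itemize}
\item Section~\ref{sec:initial} separates the error into a noise term and a Loewner term.
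\item Section~\ref{sec:loewner} bounds the Loewner term.
\item Section~\ref{sec:noise} bounds the noise term.
\item Section~\ref{sec:final} adds the two bounds.
\end{itemize}

\subsection{Initial Bound on the Error}\label{sec:initial}

Set $v=\frac1N\sum_sv_s$ and $\lambda=\tau/(MN)$. With the choice \eqref{eq:tau},
\begin{equation}\label{eq:Gamma}
\Gamma=\lambda\sqrt{\kappa\beta\ell\hmax}\,/\,\hmin .
\end{equation}
Take a compact singular value decomposition $\LL(\bar w)=U\Sigma V^*$ and put $Z=UV^*$. Then $\norm Z_2\le1$, and $\norm Z_F\le\sqrt\kappa$ by \eqref{eq:factor}. The next lemma is the standard proximal argument \cite{oymak,KLT}.

\begin{lemma}\label{lem:basic}
$\norm u_2^2\le\norm v_2\norm u_2+\lambda\,|\langle Z,\LL(u)\rangle|$.
\end{lemma}

\begin{proof}
After division by $N$, the objective in \eqref{eq:lnnm} is $\frac12\norm{w-\bar w-v}_2^2+\lambda\norm{\LL(w)}_*$ plus a constant. It cannot decrease as we move from $\hat w$ towards any $w\in\mathcal W$. Since the penalty is convex,
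\begin{equation}\label{eq:VI}
\Re\langle u-v,\hat w-w\rangle\le\lambda\bigl(\norm{\LL(w)}_*-\norm{\LL(\hat w)}_*\bigr).
\end{equation}
Take $w=\bar w$, and use $\norm{\LL(\bar w)}_*=\langle Z,\LL(\bar w)\rangle$ and $\norm{\LL(\hat w)}_*\ge\Re\langle Z,\LL(\hat w)\rangle$.
\end{proof}

\subsection{Bounding the Loewner Term}\label{sec:loewner}

Let $n_r=\min(r,M+1-r)$. Each positive integer occurs at most twice among the $n_r$. The distance from $\theta_r$ to $\{0,\pi\}$ is at least $n_r\hmin/2$, so $\sin\theta_r\ge n_r\hmin/\pi$. Taking imaginary parts gives
\begin{equation}\label{eq:sep}
|z_r^*-z_s|\ge\sin\theta_r+\sin\theta_s\ge(n_r+n_s)\hmin/\pi .
\end{equation}
Thus few entries of a Loewner matrix have a small denominator.

\begin{lemma}\label{lem:loewner}
If $u\ne0$ and $\hmax,\delta_m$ are small enough for $u$, then $\ell\ge2$ and
\[
\norm u_\infty\norm{\LL(u)}_F\le13\,\frac{\sqrt{\beta\ell\hmax}}{\hmin}\,\norm u_2^2 .
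\]
\end{lemma}

\begin{proof}
Write $S=\norm u_2^2$ and $t=\hmax^{1/3}<3/2$. Since $0<E\le D_0$, condition \eqref{eq:S1} gives $\delta_m\le\pi/34$. Hence $\ell\ge2$ and $\Lambda\ge16\pi/17$, and \eqref{eq:S1}--\eqref{eq:S2} yield
\[
D_2\hmax^2\le3E/2,\qquad C_1\Lambda\hmax\le\beta\ell E/\pi .
\]
As in \cite{HS}, apply the midpoint rule to the even function $\varphi$. The error on cell $r$ is at most $D_2h_r^3/24$, so \eqref{eq:S1} gives
\[
\hmax S\ge\sum_rh_r\varphi(\theta_r)\ge\pi E-2D_0\delta_m-\frac{D_2\Lambda\hmax^2}{24}\ge2E .
\]

\emph{Entries of $u$.} At distance $x$ from a maximum point, $\varphi\ge D_0-D_2x^2/2$. Integrating over $|x|\le t^2$ gives $2\pi E\ge2t^2D_0-D_2\hmax^2/3\ge2t^2D_0-E/2$. Therefore
\begin{equation}\label{eq:peak}
\norm u_\infty^2\le D_0\le4E/t^2\le2tS .
\end{equation}

\emph{Entries of $\LL(u)$.} The square $R$ has side $\Lambda$, and at its center $f=|G(j)-G(-j)|^2/4\le D_0$. Hence
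\begin{equation}\label{eq:entry}
|\LL(u)_{rs}|^2=f(\theta_s,-\theta_r)\le D_0+C_1\Lambda\le3S+\frac{\beta\ell S}{2\pi}\le2\beta\ell S .
\end{equation}

\emph{Summation.} Put $k=t/\hmin$. At most $2k^2$ pairs $(r,s)$ have $n_r+n_s\le k$, and for these we use \eqref{eq:entry}. For the other pairs we use \eqref{eq:sep} and $|u_r^*-u_s|^2\le2|u_r|^2+2|u_s|^2$. For each $r$,
\[
\sum_{s:\,n_r+n_s>k}\frac1{(n_r+n_s)^2}\le2\sum_{n>k}\frac1{n^2}\le\frac4k .
\]
By symmetry in $r$ and $s$,
\[
\norm{\LL(u)}_F^2\le\frac{4\beta\ell St^2}{\hmin^2}+\frac{16\pi^2S}{t\hmin}\le\frac{83\,\beta\ell St^2}{\hmin^2},
\]
where the last step uses $\hmin\le t^3$ and $\beta\ell\ge2$. Multiply by \eqref{eq:peak} and note that $166<13^2$.
\end{proof}

\begin{remark}
In \cite[Lemma~2]{HS}, a similar bound is claimed with $\norm u_2$ in place of $\norm u_\infty$. Its proof bounds $\sum_{p,k}g_pg_{p+k}$ by $\sum_{p,k}g_p^2K_G\rho^{-k}$ for $G\in\mathcal H_\infty(\rho,K_G)$. This step fails in general: scaling $G$ and $K_G$ by $a$ scales the first sum by $a^2$ and the second by $a^3$. Lemma~\ref{lem:loewner} avoids the step and suffices for an $\ell_\infty$ bound.
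\end{remark}

\subsection{Bounding the Noise Term}\label{sec:noise}

\begin{lemma}\label{lem:noise}
If $\ell\ge2$, then $\norm v_2\le\Gamma$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $x=4\bar\eta\sqrt{\ln(M/\delta)/N}$. As for the averaging baseline in \cite[Remark~5]{HS}, apply Hoeffding's inequality to the real and imaginary parts of each entry of $v$:
\[
\mathbb P(\norm v_\infty>x)\le4Me^{-Nx^2/(4\bar\eta^2)}=4\delta(\delta/M)^3\le\delta .
\]
Outside this event, $\norm v_2\le\sqrt M\,x$. Since $\hmin\le\pi/M$, we have $\sqrt{\hmax}/(M\hmin^2)\ge\sqrt M/\pi^{3/2}$. Thus $\Gamma\ge8(1+\sqrt2)\pi^{-3/2}\sqrt M\,x\ge\sqrt M\,x$.
\end{proof}

\subsection{Error at the Sampled Frequencies}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only $u\ne0$ needs attention, so by Lemma~\ref{lem:loewner} we may assume $\ell\ge2$. Work on the event of Lemma~\ref{lem:noise}. In Lemma~\ref{lem:basic}, use $|\langle Z,\LL(u)\rangle|\le\sqrt\kappa\norm{\LL(u)}_F$ and multiply by $\norm u_\infty/\norm u_2^2$. Then Lemma~\ref{lem:loewner} and \eqref{eq:Gamma} give
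\[
\norm u_\infty\le\norm v_2+\lambda\sqrt\kappa\,\frac{\norm u_\infty\norm{\LL(u)}_F}{\norm u_2^2}\le\Gamma+13\,\Gamma .\qedhere
\]
\end{proof}

\section{The Grid Conditions}\label{sec:grid}

The conditions inherited from \cite{HS} involve the error, so they are not determined before the experiment. This section, which Theorem~\ref{thm:main} does not use, considers conditions on the true system alone.

\subsection{A Condition on the True System}

Here Lemma~\ref{lem:loewner} is replaced by the fact that the singular vectors of $\LL(\bar w)$ are spread over the grid. This is an incoherence property in the sense of \cite{candes}.

\begin{theorem}\label{thm:apriori}
Let Assumptions~\ref{as:system}--\ref{as:grid} hold, with $\tau$ as in \eqref{eq:tau}. There is $\delta_0>0$, depending only on $\bar G$, such that every grid with $\delta_m\le\delta_0$ satisfies
\[
\mathbb P\bigl(\norm{\hat w-\bar w}_\infty\le\norm{\hat w-\bar w}_2\le14\,\Gamma\bigr)\ge1-\delta .
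\]
\end{theorem}

\begin{proof}
By \eqref{eq:factor}, each row of $\LL(\bar w)$ consists of the samples of a function in the finite-dimensional space
\[
\mathcal V=\{\theta\mapsto a^\top(I-e^{j\theta}A)^{-1}B:\ a\in\mathbb C^\kappa\}.
\]
We claim that there is $c=c(\bar G)$ such that, whenever $\delta_m\le\pi/4$,
\begin{equation}\label{eq:incoh}
\max_s|\psi(\theta_s)|^2\le c\,\hmax\sum_s|\psi(\theta_s)|^2\qquad(\psi\in\mathcal V).
\end{equation}
By analyticity, the $L^2[\pi/4,3\pi/4]$ norm is a norm on $\mathcal V$. By compactness, one constant $b$ bounds $|\psi|^2$ and the modulus of its derivative on $[0,\pi]$ for all $\psi$ of norm one. For such $\psi$, comparison with the integral gives $\hmax\sum_s|\psi(\theta_s)|^2\ge1-\pi b\hmax$. This proves \eqref{eq:incoh} with $c=2\pi b$ when $c\hmax\le1$. When $c\hmax>1$, \eqref{eq:incoh} is trivial.

Since $\LL(\bar w)$ is Hermitian, so is $Z$, and the orthogonal projector $P=VV^*$ satisfies $PZ=Z$. The rows of $P$ are combinations of the rows of $\LL(\bar w)$. Thus \eqref{eq:incoh} gives $P_{rr}^2\le c\hmax\sum_s|P_{rs}|^2=c\hmax P_{rr}$, so $P_{rr}\le c\hmax$.

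Let $H_{rs}=1/(z_r^*-z_s)$ and $\Delta=\diag(u)$, so that $\LL(u)=-H\Delta-(H\Delta)^*$. Each value of $n_r$ occurs at most twice, so \eqref{eq:sep} and Hilbert's inequality give $\norm H_2\le2\pi^2/\hmin$. Consequently,
\[
|\langle Z,\LL(u)\rangle|\le2|\Tr(ZH\Delta P)|\le2\norm{ZH}_F\norm{\Delta P}_F
\le4\pi^2\frac{\sqrt{\kappa c\hmax}}{\hmin}\norm u_2 .
\]
Take $\delta_0=\exp(-\max\{2,10c\})$. Then $\delta_m\le\pi/4$, $\ell\ge2$ and $4\pi^2\sqrt c\le13\sqrt{\beta\ell}$. Lemmas~\ref{lem:basic} and~\ref{lem:noise}, with \eqref{eq:Gamma}, finish the proof.
\end{proof}

For a fixed system, Theorem~\ref{thm:apriori} covers all large $M$ in the regime $\delta_m=\mathcal O(1/M)$, which \cite{HS} uses for its bound over all frequencies.

\subsection{A Counterexample}

We show that the bound can fail if \eqref{eq:S1}--\eqref{eq:S2} are imposed on $\bar G$ in place of an interpolant of the error. Take $M$ large and the uniform grid with $\delta_m=\hmax=h=\pi/(M+2)$. Let $p=1-h$, choose $1<\rho<1/p$, and put $K=(\rho-1)/4$, so that $\beta=2$. Consider the first-order system
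\[
\bar G(z)=\frac K2+\frac{a}{1-pz},\qquad a>0 .
\]
As $a\to0$, the quantities $E$ and $D_0$ of $\bar G$ tend to $K^2/4$, while $C_1,C_2,D_2$ can be taken to tend to zero. Fix $a$ so small that $\bar G$ satisfies Assumption~\ref{as:system} and \eqref{eq:S1}--\eqref{eq:S2}. Let the noise be zero, take $\bar\eta=1$ and $\delta=1/2$, and choose $\tau$ by \eqref{eq:tau}.

The constant vector $w=(K/2)\mathbf 1$ is feasible and has $\LL(w)=0$. Thus \eqref{eq:VI} gives $\lambda\norm{\LL(\hat w)}_*\le\norm u_\infty\norm{\hat w-w}_1$. As $N\to\infty$ we have $\lambda\to0$, and $\hat w\to\bar w$ by Lemma~\ref{lem:basic}. With $x_r=1/(1-pz_r)$, it follows that
\[
\liminf_{N\to\infty}\frac{\norm u_\infty}{\lambda}\ge\frac{\norm{\LL(x)}_*}{\norm x_1}.
\]
Write $\asymp$ for equality up to absolute constant factors. Since $|1-pz_r|^2=h^2+p|1-z_r|^2\asymp(rh)^2$, we have
\[
\norm x_1\asymp M\ln M,\qquad \norm{\LL(x)}_*\ge\LL(x)_{11}=\frac{p}{|1-pz_1|^2}\asymp M^2 .
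\]
The lower limit is therefore at least a constant times $M/\ln M$. In contrast, $\Gamma/\lambda=\sqrt{2\ell/h}\asymp\sqrt{M\ln M}$. Taking $M$ and then $N$ large makes the error exceed any prescribed multiple of $\Gamma$. Since $\delta_m\to0$ in this example, it also shows that $\delta_0$ in Theorem~\ref{thm:apriori} must depend on the system.

\section{Conclusions}\label{sec:conc}

The finite-sample bound of Honarpisheh and Sznaier follows from one subgradient of the penalty, an entrywise estimate of the Loewner matrix, and scalar concentration. The same bound holds under a margin condition that depends only on the true system. We have not made that threshold explicit in terms of $\rho$ and $\kappa$, and we have not determined the optimal dependence of the $\ell_\infty$ error on $M$.

\appendices
\section{Technical Background}

\emph{Hoeffding's inequality} \cite{hoeffding}. If $X_1,\dots,X_N$ are independent real random variables with mean zero and $|X_s|\le\eta$, then $\mathbb P(|\frac1N\sum_sX_s|>y)\le2e^{-Ny^2/(2\eta^2)}$ for all $y>0$.

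\emph{Pick's inequality} \cite[Chapter~I]{garnett}. If $F$ is analytic with $|F|\le1$ on the open unit disk, and $\zeta_1,\dots,\zeta_M$ lie in that disk, then the matrix with entries $(1-F(\zeta_r)F(\zeta_s)^*)/(1-\zeta_r\zeta_s^*)$ is positive semidefinite. Section~\ref{sec:problem} uses this with $F(\zeta)=G(\rho\zeta)/K$ and $\zeta_r=z_r/\rho$.

\emph{Hilbert's inequality} \cite[Chapter~IX]{HLP}, used only in Section~\ref{sec:grid}. For nonnegative square-summable sequences $x$ and $y$, we have $\sum_{m,n\ge1}x_my_n/(m+n)\le\pi\norm x_2\norm y_2$.

\end{document}
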